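# When Does a Direct Loss Solve RLHF with an $f$-Divergence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) replaces the two stages of RLHF by a single loss on preference data. Pipano et al. (2026) characterized the possibly nonconvex generators $f$ for which substituting the RLHF optimum into the Bradley–Terry model gives the $f$-DPO loss: $f$ must be steep at zero. We extend this from one substitution to arbitrary losses, and require that minimizing the loss recover the RLHF optimum. First, steepness is necessary and sufficient for any such loss to exist. Second, a loss built from the two likelihood ratios exists exactly when $f$ is steep and either convex or *one-sided*, meaning that it penalizes only decreases in probability. Third, if $f$ is real-analytic and nonconvex, every such loss must sometimes read at least $n-5$ of the $n$ response probabilities. This applies to the generator of SquaredPO. None of our impossibility results assumes that the loss is convex or continuous.

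## 1 Introduction

Language models are commonly aligned by reinforcement learning from human feedback (RLHF) (Christiano et al., 2017). One fits a reward to pairwise preferences and then maximizes it, with a penalty for leaving a reference policy. For the KL penalty, Rafailov et al. (2023) merged the two stages into the DPO loss. Wang et al. (2024) did the same for a family of convex $f$-divergences, obtaining $f$-DPO.

Pipano et al. (2026) then removed convexity. They proved that the derivation of $f$-DPO works precisely when $f$ is steep at zero, and called such functions *DPO-inducing*. Their theorem leaves a question on each side. If $f$ is not steep, could a different loss work? If $f$ is steep, RLHF optima minimize $f$-DPO, but is there a loss with no other minimizers?

Our first result answers both questions. Without steepness, no loss works. With steepness, a corrected $f$-DPO loss has exactly the RLHF optima as its minimizers.

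The correction reads the entire policy, whereas practical losses read only the probabilities of the two compared responses. Our other results determine what is possible under such restrictions.

| Losses allowed | A loss solving RLHF exists if and only if $f$ is | Result |
|---|---|---|
| All losses | steep | Theorem 1 |
| $f$-DPO only | steep and convex | Theorem 2(i) |
| Functions of the two likelihood ratios | steep, and convex or one-sided | Theorem 2(ii) |
| Losses reading at most $n-6$ probabilities ($f$ analytic) | steep and convex | Theorem 3 |

## 2 Preliminaries

The RLHF objective separates over prompts, so we fix one prompt with responses $[n]=\{1,\dots,n\}$, where $n\ge3$. Let $\Delta$ be the probability simplex and $\Delta^\circ$ the set of its positive vectors. The reference policy is $q\in\Delta^\circ$. A policy $p\in\Delta$ has *ratios* $t_i=p_i/q_i$; likewise $\tilde p$ has ratios $\tilde t$, and so on.

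**Definition 1.** A *generator* is a continuous function $f:[0,\infty)\to(-\infty,\infty]$ that is finite and $C^1$ on $(0,\infty)$, with $f(1)=0$. It is *steep* if $f(0)=\infty$ or $\liminf_{t\downarrow0}(f(t)-f(0))/t=-\infty$.

We absorb the regularization coefficient $\beta$ into $f$. For a reward $r\in\mathbb R^n$, let $\mathrm{Opt}(q,r)$ be the set of maximizers over $\Delta$ of

$$J_r(p)=r\cdot p-\sum_i q_if(t_i).\tag{1}$$

Adding an affine function to $f$, or a constant to $r$, does not change this set. We call $p$ a *unique optimum* if $\mathrm{Opt}(q,r)=\{p\}$. We call $p\in\Delta^\circ$ *stationary* for $r$ if

$$r_i-r_j=f'(t_i)-f'(t_j)\quad\text{for all }i,j.\tag{2}$$

Pipano et al. (2026, Theorem 1 and Lemma 3) proved that $f$ is steep if and only if, for all $q$ and $r$, every optimum is positive and stationary. We use this throughout. Equation (2) leads to the $f$-DPO loss for winner $i$ and loser $j$,

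$$\ell_f(p,q;i,j)=-\log\sigma\big(f'(t_i)-f'(t_j)\big),$$

where $\sigma$ is the sigmoid. We set $\ell_f=\infty$ when $t_it_j=0$.

A *loss* is any function $\ell(p,q;i,j)\in\mathbb R\cup\{\infty\}$, defined for $i\ne j$, that is finite when $p\in\Delta^\circ$. Suppose pairs are drawn from a distribution $\mu$ and labeled by the Bradley–Terry model, so that $i$ beats $j$ with probability $\eta_{ij}=\sigma(r_i-r_j)$. The *risk* is

$$\mathcal R(p)=\sum_{i<j}\mu_{ij}L_{ij}(p;\eta_{ij}),\qquad L_{ij}(p;\eta)=\eta\,\ell(p,q;i,j)+(1-\eta)\,\ell(p,q;j,i).$$

**Definition 2.** A loss is *sound* for $f$ if $\emptyset\ne\arg\min_\Delta\mathcal R\subseteq\mathrm{Opt}(q,r)$ for all $q$, all $r$, and all $\mu$ of full support. It is *exact* if the inclusion is always an equality.

DPO is exact for the KL divergence. Our impossibility results assume only soundness, and our constructions are all exact.

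## 3 Direct Losses for General $f$-Divergences

### 3.1 Which $f$-s Admit *Any* Loss?

Write $f'(t)$ for the vector $(f'(t_i))_i$. For $p\in\Delta^\circ$, let

$$\Gamma(p,q)=\max_{\tilde p\in\Delta}J_{f'(t)}(\tilde p)-J_{f'(t)}(p)$$

be the suboptimality of $p$ for its own implicit reward. Set $\Gamma=0$ outside $\Delta^\circ$.

**Theorem 1** (Proof in Appendix A.1). *A generator $f$ admits a sound loss if and only if it is steep. In that case $\ell_f+\Gamma$ is exact.*

This strengthens both directions of the characterization of Pipano et al., under the same assumptions on $f$. For example, no loss is sound for the $\chi^2$ generator $(t-1)^2$.

### 3.2 Which $f$-s Admit a *Local* Loss?

Computing $\Gamma$ requires solving (1), so we now restrict what a loss may read.

**Definition 3.** A *ratio loss* has the form $\ell(p,q;i,j)=\varphi(t_i,t_j)$. A loss is *$k$-local* if for every $q$, $p$ and pair $\{i,j\}$ there is a set $A\supseteq\{i,j\}$ with $|A|\le k$ such that $\ell(\cdot,q;i,j)$ and $\ell(\cdot,q;j,i)$ are constant on the policies that agree with $p$ on $A$.

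Ratio losses are $2$-local. A $k$-local loss may also use all of $q$, the identities of the responses, and further probabilities chosen adaptively.

**Definition 4.** A generator is *one-sided* if $f(t)\ge f'(1)(t-1)$ for all $t$, with equality for $t\ge1$.

For instance, the function equal to $(2t-1)^2(\log t)^2$ for $t\le1$ and to $0$ for $t\ge1$ is steep, one-sided and nonconvex. Let $g$ denote the largest convex minorant of $f$, when one exists.

**Theorem 2** (Proof in Appendix A.2). *Let $f$ be a generator.*

*(i) The loss $\ell_f$ is sound if and only if $f$ is steep and convex. In that case it is exact.*

*(ii) Let $n\ge5$. A sound ratio loss exists if and only if $f$ is steep and either convex or one-sided. In that case the following loss, taken to be $\infty$ when $t_it_j=0$, is exact:*

$$\ell_f(p,q;i,j)+(f-g)(t_i)+(f-g)(t_j).$$

For analytic generators, reading more probabilities does not help until nearly all are read.

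**Theorem 3** (Proof in Appendix A.3). *Let $f$ be a generator that is real-analytic on $(0,\infty)$, and let $2\le k\le n-6$. A sound $k$-local loss exists if and only if $f$ is steep and convex.*

Every loss is $(n-1)$-local, so by Theorem 1 the bound on $k$ is optimal up to an additive constant. One-sided generators show that analyticity cannot be dropped. The next family shows this too, and it separates $2$-local losses from ratio losses.

**Proposition 1** (Proof in Appendix A.4). *Let $c\ge1$, and let the generator $f$ equal $t\log t$ on $[0,c]$ and be strictly concave on $[c,\infty)$. Then $f$ has an exact $2$-local loss. For $n\ge5$ it has no sound ratio loss.*

### 3.3 Can the Choice of $f$ *Exclude* Displacement?

Pipano et al. ask for a condition on $f$ that suffices to prevent likelihood displacement. If prevention means that no minimizer of the risk is displaced, then no such condition exists.

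**Proposition 2** (Proof in Appendix A.5). *Let $f$ be steep, and let $\ell$ be either $\ell_f$ or any sound loss. Fix $q$ and $S\subsetneq[n]$ with $|S|\ge2$. For almost every $(r_i)_{i\in S}$, every $\mu$ supported on pairs in $S$, and every $\varepsilon>0$, the risk has a minimizer $p$ over $\Delta^\circ$ with $\sum_{i\in S}p_i<\varepsilon$.*

## 4 Consequences for SquaredPO

The SquaredPO loss of Pipano et al. is $\ell_f$ for $f(t)=\frac12(\log t)^2$. This generator is steep, analytic, and strictly concave on $[e,\infty)$. Theorems 2 and 3 give the following.

**Corollary 1.** *SquaredPO is not sound for its generator. Neither is any $k$-local loss with $2\le k\le n-6$.*

For a concrete failure, take $q=(0.1,0.1,0.8)$, $t=(4,4,\frac14)$ and $r=f'(t)$. The policy with ratios $t$ reproduces every preference probability, so it globally minimizes the risk. The ratios $(7,1,\frac14)$ give the same expected reward and a smaller divergence, because $\frac12(\log7)^2<(\log4)^2$.

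## 5 Related Work

The closest work is Pipano et al. (2026). Their theorem says when optima are stationary, and ours say when a loss can single out the optima. The positive half of Theorem 2(i) is essentially due to Wang et al. (2024). Huang et al. (2025) add a KL term to the $\chi^2$-divergence to obtain a direct loss. Theorem 1 shows that some change to that regularizer is unavoidable.

Tang et al. (2024), Zhou et al. (2026) and Mohri and Zhong (2026) construct and analyze broad families of margin losses. Zhou et al. allow the outer loss to be nonconvex, while their regularizer is a Bregman divergence. Our results instead quantify over all losses for a given regularizer.

Our use of the linearity of the risk in the label distribution follows the theory of elicitation (Savage, 1971; Lambert et al., 2008). Our notion of locality is modeled on local scoring rules (Dawid et al., 2012). The principle that a component of small weight sees only the convex envelope is familiar from separable nonconvex optimization (Aubin and Ekeland, 1976). Displaced minimizers of DPO were exhibited by Fisch et al. (2024) and Asadi et al. (2025), and Proposition 2 extends that observation to every sound loss.

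## 6 Conclusion

Steepness decides whether any direct loss solves RLHF with an $f$-divergence. For analytic generators, convexity then decides whether a local loss does. Beyond analytic generators, we classified those that admit a ratio loss and found two nonconvex families with exact pairwise losses.

**Limitations.** The results concern exact population minimizers over the full simplex, uniformly over comparison distributions. They do not address approximate solutions, losses designed for one known $\mu$, losses that sample additional responses, or training dynamics. In particular, they do not conflict with the empirical benefits reported for SquaredPO. We have not classified the non-analytic generators that admit $k$-local losses.

## References

- K. Asadi et al. C2-DPO: Constrained controlled direct preference optimization. arXiv:2502.17507, 2025.
- J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1976.
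- P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- A. P. Dawid, S. Lauritzen and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 2012.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 1996.
- A. Fisch et al. Robust preference optimization through reward model distillation. arXiv:2405.19316, 2024.
- A. Huang et al. Correcting the mythos of KL-regularization. *ICLR*, 2025.
- N. Lambert, D. Pennock and Y. Shoham. Eliciting properties of probability distributions. *EC*, 2008.
- M. Mohri and Y. Zhong. Mind the gap: Structure-aware consistency in preference learning. arXiv:2604.27733, 2026.
- I. Pipano, S. Sabach, K. Asadi and M. Ghavamzadeh. Displacement-resistant extensions of DPO with nonconvex $f$-divergences. arXiv:2602.06788, 2026.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
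- L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- Y. Tang et al. Generalized preference optimization. arXiv:2402.05749, 2024.
- C. Wang et al. Beyond reverse KL: Generalizing direct preference optimization with diverse divergence constraints. *ICLR*, 2024.
- W. Zhou et al. DPO unchained. *ICML*, 2026. arXiv:2507.07855.

## Appendix A: Proofs

Lemmas 1–6 are stated and proved in Appendix B, independently of this appendix.

Put $B(y,x)=f(y)-f(x)-f'(x)(y-x)$. If $p$ is stationary for $r$, then

$$J_r(p)-J_r(\tilde p)=\sum_iq_iB(\tilde t_i,t_i).\tag{3}$$

Call $x>0$ a *contact point* if $B(y,x)\ge0$ for all $y\ge0$. Equivalently, $g$ exists and $g(x)=f(x)$. The non-contact points form an open set, which is empty exactly when $f$ is convex.

### A.1 Proof of Theorem 1

If $f$ is steep, Lemma 3 shows that $\ell_f+\Gamma$ is exact.

Suppose that $f$ is not steep and that $\ell$ is sound. Fix $q$. There is a constant $C$ such that, for every $m$ and every $t\in[0,1/q_m]$,

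$$f(t)-f(0)\ge-Ct,\qquad f(t)-f(1/q_m)\ge-C(1/q_m-t).$$

Let $e_m$ be the $m$-th vertex of $\Delta$. These bounds give

$$J_r(e_m)-J_r(p)\ge\Big(r_m-\max_{i\ne m}r_i-2C\Big)(1-p_m).$$

Hence $e_m$ is a unique optimum whenever $r_m$ is large enough, whatever the other rewards are.

Fix a pair $\{i,j\}$ and choose $m\notin\{i,j\}$. Since $r_i-r_j$ is arbitrary, Lemma 2 shows that $e_m$ minimizes $L_{ij}(\cdot\,;\eta)$ among finite policies for *every* $\eta\in(0,1)$.

Now let $p$ be a unique optimum for some reward. The function $\eta\mapsto L_{ij}(p;\eta)-L_{ij}(e_m;\eta)$ is affine and nonnegative on $(0,1)$. By Lemma 2 applied to $p$, it vanishes at an interior point, so it vanishes identically.

Thus all vertices have the same losses on every pair, and therefore the same risk. When $e_1$ is the unique optimum, $e_2$ also minimizes the risk. This contradicts soundness. ∎

### A.2 Proof of Theorem 2

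**Part (i).** If $f$ is steep and convex, (3) shows that stationary policies are optimal, so Lemma 3 applies with zero penalty.

Conversely, suppose $\ell_f$ is sound. Then $f$ is steep by Theorem 1. Every stationary policy minimizes the risk of $\ell_f$ and is therefore optimal. Lemma 4 with $t=(x,\frac12,2,\dots,2)$ shows that every $x>0$ is a contact point. Hence $f$ is convex.

**Part (ii), sufficiency.** The convex case is part (i). Let $f$ be steep and one-sided. After subtracting an affine function, $f\ge0$ and $f=0$ on $[1,\infty)$. By (3) and Lemma 3, it suffices to show that all ratios of every optimum are contact points.

Let $r_m$ be a largest reward, and write

$$J_r(p)=r_m-\sum_iq_i\big[f(t_i)+(r_m-r_i)t_i\big].$$

For each $i\ne m$, the bracket has a global minimizer $t_i\in[0,1]$. With these choices, normalization forces $t_m\ge1$, which minimizes the remaining bracket. All brackets can thus be minimized simultaneously, so every optimum minimizes each of them. Its ratios are therefore contact points.

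**Part (ii), necessity.** Let $\varphi$ define a sound ratio loss. By Theorem 1, $f$ is steep.

*Step 1: optimal ratios survive reweighting.* We prove the following.

> **(W)** If a unique optimum for $(q,r)$ has ratios $t$, then for every $\tilde q\in\Delta^\circ$ with $\tilde q\cdot t=1$, the policy $(\tilde q_it_i)_i$ lies in $\mathrm{Opt}(\tilde q,r)$.

Put $\Lambda_\eta(a,b)=\eta\varphi(a,b)+(1-\eta)\varphi(b,a)$ and $H(\eta)=\inf_{0<a,b<1}\Lambda_\eta(a,b)$. Any two ratios in $(0,1)$ extend to a positive policy. By Lemma 2, every unique optimum therefore satisfies

$$\Lambda_{\eta_{ij}}(t_i,t_j)\le H(\eta_{ij}).\tag{4}$$

We claim that $H(\eta)\le\Lambda_\eta(a,b)$ for all $a,b>0$ and $\eta\in(0,1)$. Choose a reference with $q_1a+q_2b<1$. By Lemma 1, for a dense set of $\eta$ there is a reward with $\eta_{12}=\eta$ whose optimum is unique and has $t_1,t_2<1$. For these $\eta$, (4) and Lemma 2 give

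$$H(\eta)=\Lambda_\eta(t_1,t_2)\le\Lambda_\eta(a,b).$$

The concave function $H$ is finite on a dense set, hence finite and continuous on $(0,1)$. The claim follows.

By (4) and the claim, $(\tilde q_it_i)_i$ minimizes every term of the risk for $(\tilde q,r)$ among positive policies. Global risk minimizers exist and are positive, by soundness and steepness. So this policy is a global risk minimizer, and (W) follows.

Together, (W) and Lemma 4 give:

> **(C)** In a unique optimum, $t_i$ is a contact point whenever $t_j<1<t_l$ for some $j,l\ne i$.

*Step 2: a dichotomy.* Lemma 1 gives a unique optimum with $t_2,\dots,t_n<1<t_1$. By (C), a contact point exists, so $\alpha:=\liminf_{t\to\infty}f(t)/t>-\infty$.

For $s<\alpha$, let $T(s)=\arg\min_{t\ge0}(f(t)-st)$. This set is nonempty and compact, and it excludes $0$ by steepness. If $s<s'$, then $\max T(s)\le\min T(s')$, so $T(s)$ is a singleton for all but countably many $s$. Comparison with $t=\frac12$ shows that $T(s)\subset(0,1)$ for very negative $s$. We distinguish two cases, according to whether some $T(s)$ meets $(1,\infty)$.

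*Step 3: if some $T(s)$ meets $(1,\infty)$, then $f$ is convex.* Choose slopes with $T(s_a)=\{a\}$, $T(s_b)=\{b\}$ and $a<1<b$. Suppose that $x$ is not a contact point. Put

$$t^0=(x,a,a,b,\dots,b),\qquad r=(r_1,s_a,s_a,s_b,\dots,s_b),\qquad r_1\in\partial g(x).$$

Take the references $q^\varepsilon$ of Lemma 4 for $t^0$ and $i=1$. Comparing any optimum with the policy of ratios $t^0$ gives

$$\sum_{i\ge2}q^\varepsilon_iB(t_i,t_i^0)\le\varepsilon\big(f(x)-g(x)\big).$$

The functions $B(\cdot,a)$ and $B(\cdot,b)$ are continuous, nonnegative and coercive, and they vanish only at $a$ and $b$ respectively. For small $\varepsilon$, every optimum therefore has $t_2,t_3<1<t_4,t_5$.

Every optimum also has a non-contact ratio. Otherwise, by stationarity, there is $\lambda$ with $r_i-\lambda\in\partial g(t_i)$ for all $i$, while $r_i\in\partial g(t_i^0)$.

- If $\lambda\ne0$, monotonicity of $\partial g$ gives $\lambda(t_i-t_i^0)\le0$ for all $i$.
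- If $\lambda=0$, then $t_i\in T(r_i)=\{t_i^0\}$ for all $i\ge2$.

In both cases $q^\varepsilon\cdot t=q^\varepsilon\cdot t^0$ forces $t=t^0$. This is impossible, since $x$ is not a contact point.

Both properties of the optima are open conditions. By Lemma 1(a), they hold for a unique optimum of some nearby reward. This contradicts (C).

*Step 4: otherwise, $f$ is one-sided.* Now $T(s)\subset(0,1]$ for all $s<\alpha$. Comparison with $t=2$ shows that $\alpha<\infty$. Letting $s\uparrow\alpha$ gives a minimizer $y\in(0,1]$ of $f(t)-\alpha t$. After subtracting an affine function, we have $f\ge0=f(y)$, and $f(N)/N\to0$ along some sequence $N\to\infty$. Limits below are taken along this sequence.

We first show that

$$\text{a unique optimum with }t_3<1<t_2\text{ has }r_1\le r_2.\tag{5}$$

Take the references $q^\varepsilon$ of Lemma 4 for $t$ and $i=1$. Put $w=\lim_{\varepsilon\to0} q_2^\varepsilon$, $\delta=w(t_2-y)>0$ and $\varepsilon=\delta/N$. Raise $t_1$ to $N$, taking the mass from response $2$. The new second ratio tends to $y$, so the gain in the objective tends to $(r_1-r_2)\delta+wf(t_2)$. By (W) this is at most $0$, which proves (5).

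Suppose now that $f(x)>0$ for some $x>1$, and put $\gamma=f(x)/x$. Take $q_1=1/x$ and $q_2=(x-y)/(xN)$, and share the remaining weight equally. By Lemma 1, choose a reward with $0<r_1-r_2<\gamma/2$ whose optimum is unique and has $p_3+\dots+p_n\le1/N$.

For large $N$ we have $t_3<1$, so (5) gives $t_2\le1$. Consequently $t_1\to x$. Raise $t_2$ to $N$, taking the mass from response $1$. The new first ratio tends to $y$. The divergence falls by at least $\gamma-o(1)$, while the expected reward falls by at most $\gamma/2$. This contradicts optimality.

Hence $f=0$ on $[1,\infty)$, and the original generator is one-sided. ∎

### A.3 Proof of Theorem 3

By Theorems 1 and 2(i), it remains to rule out a sound $k$-local loss when $f$ is analytic, steep and nonconvex. Suppose one exists. We construct a hypersurface of rewards on which two optima tie, and show that locality forces an identity forbidden by Lemma 5.

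*Step 1: a jump.* Take $w_1,w_2,z,h$ from Lemma 6, and fix $q\in\Delta^\circ$ with $q_1=w_1$ and $q_2=w_2$. Since $h''(z)<0$, the point $z$ maximizes $du-h(u)$ for no $d$. Choose $d_0$ so that all maximizers lie below $z$ when $d=-d_0$, and above $z$ when $d=d_0$.

Consider rewards $(d,0,\rho)$ with $|d|\le d_0$ and $\rho=(\rho_3,\dots,\rho_n)\in[-M,-M+1]^{n-2}$. As $M\to\infty$, optima satisfy $p_1+p_2\to1$ uniformly, by Lemma 1(b). Each optimum splits its mass $p_1+p_2$ optimally between the first two responses. So every limit point $(d,u)$ of $(d,p_1)$ has $u$ maximizing $du-h(u)$. By compactness and Lemma 6, we can fix $M$ so large that:

- no optimum has $p_1=z$;
- all optima have $p_1<z$ when $d=-d_0$, and $p_1>z$ when $d=d_0$;
- two optima $p,\bar p$ of one reward with $p_1<z<\bar p_1$ satisfy $f'(t_2)\ne f'(\bar t_2)$.

If $d<\tilde d$ have optima $p,\tilde p$ for the same $\rho$, adding the two optimality inequalities gives $p_1\le\tilde p_1$. By this monotonicity and Lemma 1(a), there is exactly one $\tau(\rho)\in(-d_0,d_0)$ such that

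$$r(\rho)=(\tau(\rho),0,\rho)$$

has optima on both sides of $z$. Let $p(\rho)$ and $\bar p(\rho)$ be its lexicographically smallest and largest optima.

*Step 2: smoothness.* We use a standard consequence of cell decomposition in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996). It states that a map on a nonempty open subset of $\mathbb R^m$ is $C^1$ on some nonempty open subset, provided it is first-order definable from real constants, $+$, $\times$, $<$, and analytic functions restricted to compact intervals.

The optima in Step 1 form a compact subset of $\Delta^\circ$. They can therefore be defined using only the restriction of $f$ to a compact subinterval of $(0,\infty)$. Hence $\tau,p,\bar p$ are $C^1$ on a nonempty open set $\Omega$.

Fix $\rho\in\Omega$ and let $X=\{v\in\mathbb R^n:\sum_iv_i=0\}$. Define $\xi\in X$ by $\xi_1=1$ and $\xi_j=-\partial_j\tau$ for $j\ge3$. The vectors of $X$ orthogonal to all $\partial_jr$, $j\ge3$, are exactly the multiples of $\xi$.

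Let $\tilde p$ be any optimum for $r(\rho)$. The nonnegative function $\rho'\mapsto J_{r(\rho')}(p(\rho'))-J_{r(\rho')}(\tilde p)$ vanishes at $\rho$. Differentiating there and using stationarity gives $(p-\tilde p)\cdot\partial_jr=0$. Thus

$$\tilde p-p=(\tilde p_1-p_1)\,\xi.\tag{6}$$

*Step 3: the constraint imposed by locality.* Define

$$\nu_i=f''(t_i)(\bar t_i-t_i).$$

We claim that for each $\rho\in\Omega$, at least $n-k$ of the numbers $\nu_i$ are equal.

Define $\Phi:\Delta^\circ\to\{r:r_2=0\}$ by $\Phi_i(x)=f'(x_i/q_i)-f'(x_2/q_2)$. Then $\Phi(p(\rho))=r(\rho)$. For $u,v\in X$, the form

$$Q(u,v)=v\cdot D\Phi(p)u=\sum_if''(t_i)u_iv_i/q_i$$

is symmetric, and $Q(u,\bar p-p)=\nu\cdot u$.

Suppose first that $D\Phi(p)v=0$ for some nonzero $v\in X$. Then $v\cdot\partial_jr=Q(\partial_jp,v)=0$ for all $j\ge3$. By (6), $v$ is parallel to $\bar p-p$. Hence $\nu\cdot u=0$ for all $u\in X$, and all $\nu_i$ are equal.

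Otherwise, $\Phi$ is injective near $p$. For $x$ near $p$, put

$$G(x)=\Phi_1(x)-\tau\big(\Phi_3(x),\dots,\Phi_n(x)\big).$$

Then $G(p)=0$ and $DG(p)u=Q(u,\xi)=\nu\cdot u/(\bar p_1-p_1)$. In a small neighborhood of $p$, two statements hold.

(a) *If $G(x)>0$, then $x$ is not optimal for $\Phi(x)$.* Indeed, all optima then have first coordinate above $z$, while $x_1<z$.

(b) *If $G(x)<0$, then $x$ is the unique optimum for $\Phi(x)$.* If not, there are $x^m\to p$ with $G(x^m)<0$, and optima $y^m\ne x^m$ for the rewards $\Phi(x^m)=(d^m,0,\rho^m)$. Monotonicity gives $y_1^m\le p_1(\rho^m)$. Every limit point of $y^m$ is thus an optimum for $r(\rho)$ with the smallest possible first coordinate, and equals $p$ by (6). Since $\Phi(y^m)=\Phi(x^m)$, this contradicts local injectivity.

Suppose the claim fails. Then for each $A$ with $|A|\le k$, the vector $\nu$ is nonconstant outside $A$. So there is an arbitrarily small $u_A\in X$ that vanishes on $A$ and has $G(p+u_A)<0$. There are finitely many sets $A$, and $DG(p)\ne0$. We can therefore choose $x$ near $p$ with

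$$G(x)>0,\qquad G(x+u_A)<0\quad\text{for all }A,$$

and with all these points in the neighborhood where (a) and (b) hold.

Let $p^*$ minimize the risk for the reward $\Phi(x)$ and some $\mu$ of full support. Given a pair $\{i,j\}$, let $A$ be its set at $x$ from Definition 3. Since $i,j\in A$, the rewards $\Phi(x)$ and $\Phi(x+u_A)$ give the same $\eta_{ij}$. Locality, (b) and Lemma 2 yield

$$L_{ij}(x;\eta_{ij})=L_{ij}(x+u_A;\eta_{ij})\le L_{ij}(p^*;\eta_{ij}).$$

Summing over pairs shows that $x$ minimizes the risk. Soundness now contradicts (a), and the claim follows.

*Step 4: the forbidden identity.* Since $n-k\ge6$, at each $\rho\in\Omega$ some four of $\nu_3,\dots,\nu_n$ are equal. This covers $\Omega$ by finitely many relatively closed sets, one of which has interior. After shrinking $\Omega$ and relabeling, $\nu_3=\nu_4=\nu_5=\nu_6$ on $\Omega$.

Put $s=f'(t_2)$ and $\delta=f'(\bar t_2)-f'(t_2)$. By Step 1, $\delta\ne0$. Stationarity gives

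$$f'(t_i)=\rho_i+s,\qquad f'(\bar t_i)=f'(t_i)+\delta\qquad(i\ge3).$$

Fix the other coordinates of $\rho$ and consider the $C^1$ map $(\rho_3,\dots,\rho_6)\mapsto(s,\delta,\nu_3)\in\mathbb R^3$. By the constant rank theorem, applied where the rank is maximal, this map is constant along some nonconstant curve.

Along that curve some $\rho_i$ with $3\le i\le6$ varies, so $t_i$ sweeps an interval. Restrict to a subinterval where $f''\ne0$. The constant $c=\nu_i$ is nonzero, because $\delta\ne0$ implies $\bar t_i\ne t_i$. On this subinterval

$$f'\big(t+c/f''(t)\big)=f'(t)+\delta,$$

which contradicts Lemma 5(b). ∎

### A.4 Proof of Proposition 1

The generator is steep but neither convex nor one-sided, so Theorem 2 excludes ratio losses.

The function $\omega(t)=t\log t-f(t)$ is convex and vanishes on $[0,c]$. Let $B_\omega\ge0$ be defined like $B$, with $\omega$ in place of $f$. By (3),

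$$\Gamma(p,q)=\max_{\tilde p}\Big[\sum_lq_lB_\omega(\tilde t_l,t_l)-\mathrm{KL}(\tilde p\|p)\Big].$$

Let $\Gamma_{ij}$ be the same maximum with the sum restricted to $l\in\{i,j\}$. Then $0\le\Gamma_{ij}\le\Gamma$. By the log-sum inequality, in $\Gamma_{ij}$ we may take $\tilde p$ proportional to $p$ outside $\{i,j\}$. Hence $\Gamma_{ij}$ depends only on $p_i,p_j,q_i,q_j$. Put

$$P_{ij}=\Gamma_{ij}+\mathbf 1[t_i>c\text{ and }t_j>c],$$

extended by zero when $p_ip_j(1-p_i-p_j)=0$.

By strict concavity, an optimum has at most one ratio above $c$. So $\Gamma=0$ implies that all $P_{ij}$ vanish.

Conversely, suppose all $P_{ij}$ vanish, and let $\tilde p$ attain $\Gamma$. Each of $p$ and $\tilde p$ has at most one ratio above $c$. Choose a pair $\{i,j\}$ containing these indices. All other $B_\omega$ terms vanish, so $\Gamma\le\Gamma_{ij}=0$. By Lemma 3, $\ell_f+P_{ij}$ is exact. ∎

### A.5 Proof of Proposition 2

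The risk does not depend on the rewards outside $S$. By Lemma 1(a) and Fubini's theorem, for almost every $(r_i)_{i\in S}$, almost every choice of the other rewards gives a unique optimum $p$. Make such a choice in $(M,M+1)^{n-|S|}$. For large $M$, Lemma 1(b) gives $\sum_{i\in S}p_i<\varepsilon$.

The positive policy $p$ minimizes every term of the risk over $\Delta^\circ$. For a sound loss this is Lemma 2, and for $\ell_f$ it follows from stationarity. ∎

## Appendix B: Technical Lemmas and Their Proofs

**Lemma 1.** *Fix $q$.*

*(a) The set $\mathrm{Opt}(q,r)$ is nonempty and compact, has a closed graph in $r$, and is a singleton for almost every $r$.*

*(b) Let $\emptyset\ne S\subsetneq[n]$ and $r=r^0-M\mathbf 1_S$, with $r^0$ in a bounded set. As $M\to\infty$, $\sum_{i\in S}p_i\to0$ uniformly over $r^0$ and over optima $p$.*

*Proof.* (a) The objective is upper semicontinuous on a compact set. Its maximum is a finite convex function of $r$, hence continuous and almost everywhere differentiable. Every optimum is a subgradient of this function.

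(b) Compare with a fixed positive policy that gives $S$ mass $\varepsilon$. Since the divergence is bounded below, $M(\sum_{i\in S}p_i-\varepsilon)$ is bounded above uniformly. ∎

Given $\ell$ and $q$, call $p$ *finite* if $\ell(p,q;i,j)<\infty$ for all $i\ne j$.

**Lemma 2.** *Let $\ell$ be sound and $\mathrm{Opt}(q,r)=\{p\}$. Then $p$ is finite, and $L_{ij}(p;\eta_{ij})\le L_{ij}(\tilde p;\eta_{ij})$ for every pair and every finite $\tilde p$.*

*Proof.* The policy $p$ minimizes the risk for every $\mu$ of full support. It is finite because $\mathcal R(q)<\infty$. Now let $\mu$ tend to the point mass on $\{i,j\}$ in the inequality $\mathcal R(p)\le\mathcal R(\tilde p)$. ∎

**Lemma 3.** *Let $f$ be steep. Let $P_{ij}(p,q)\ge0$ be finite on $\Delta^\circ$. Suppose that for $p\in\Delta^\circ$, all $P_{ij}$ vanish if and only if $p\in\mathrm{Opt}(q,f'(t))$. Then $\ell_f+P_{ij}$ is exact.*

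*Proof.* Boundary policies have infinite risk. Binary cross-entropy is minimized only at the true probability, so the risk of $\ell_f$ is minimized exactly at the stationary policies. These include the nonempty set $\mathrm{Opt}(q,r)$. For a stationary policy, $f'(t)$ and $r$ differ by a constant, so its penalty vanishes exactly when it lies in $\mathrm{Opt}(q,r)$. ∎

**Lemma 4.** *Let $t\in(0,\infty)^n$ satisfy $t_j<1<t_l$ for some $j,l\ne i$. For small $\varepsilon>0$ there are $q^\varepsilon\in\Delta^\circ$ with $q^\varepsilon\cdot t=1$ and $q_i^\varepsilon=\varepsilon$, whose other coordinates have positive limits. If the policy with ratios $t$ lies in $\mathrm{Opt}(q^\varepsilon,f'(t))$ for all small $\varepsilon$, then $t_i$ is a contact point.*

*Proof.* The ratios other than $t_i$ lie on both sides of $1$, so some positive probability weights on them have mean $1$. Give $i$ weight $\varepsilon$, and adjust the weights of $j$ and $l$ by $O(\varepsilon)$ to restore the two linear constraints.

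For $y>0$, change $t_i$ to $y$ and compensate at $l$. By (3) and differentiability at $t_l$, we get $0\le\varepsilon B(y,t_i)+o(\varepsilon)$. Hence $B(y,t_i)\ge0$. The case $y=0$ follows by continuity. ∎

**Lemma 5.** *Let $f$ be analytic, steep and nonconvex. Neither of the following identities is defined and valid on a nonempty open interval:*

*(a) $f'(t+Ce^{\kappa f'(t)})=f'(t)$, with $C>0$ and $\kappa\ne0$;*

*(b) $f'(t+c/f''(t))=f'(t)+\delta$, with $c\ne0$ and $\delta\in\mathbb R$.*

*Proof.* Steepness gives $\liminf_{t\downarrow0}f'(t)=-\infty$. Together with nonconvexity, this shows that $f''$ takes both signs. So $f''$ has a zero, and its zeros are isolated.

(a) By analytic continuation, the identity holds on $(0,\infty)$. Iterating gives $f'\circ\psi_m=f'$ for $\psi_m(t)=t+mCe^{\kappa f'(t)}$ and every integer $m\ge1$. For large $m$, the derivative $\psi_m'=1+mC\kappa f''e^{\kappa f'}$ takes both signs. It therefore vanishes at some point, where necessarily $f''\ne0$. This contradicts $f''(\psi_m)\psi_m'=f''$.

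(b) Let $I$ be the component of $\{f''\ne0\}$ containing the interval, and put $\psi(t)=t+c/f''(t)$. The identity continues analytically within $I$ as long as $\psi>0$. If $\psi$ reached $0$ inside $I$, the identity would make $f'$ bounded near $0$. So $\psi>0$ and the identity holds on all of $I$.

At least one endpoint of $I$ is a zero of $f''$, and positivity forces $\psi\to+\infty$ at any such endpoint. Hence $c/f''>0$ and $\psi(t)>t$ on $I$. In particular, $\psi\to\infty$ at the right endpoint of $I$, whether that endpoint is finite or not.

Differentiating gives $f''(\psi)\psi'=f''\ne0$. So $\psi$ is strictly monotone, hence increasing, and $f''$ has no zero on $\psi(I)$. The left endpoint of $I$ then cannot be a zero of $f''$, so it is $0$. Since $f'$ is unbounded below near $0$, the identity forces $\psi(0+)=0$. Thus $\psi(I)=(0,\infty)$, and $f''$ has no zero. This is a contradiction. ∎

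**Lemma 6.** *Let $f$ be analytic, steep and nonconvex. There are $w_1,w_2>0$ with $w_1+w_2<1$, and $z\in(0,1)$, such that*

$$h(u)=w_1f(u/w_1)+w_2f\big((1-u)/w_2\big),\qquad u\in[0,1],$$

*satisfies $h''(z)<0$ and the following. For every $d$, the maximizers of $du-h(u)$ lie in $(0,1)$, and distinct maximizers have distinct values of $f'((1-u)/w_2)$.*

*Proof.* Maximizers are interior by steepness. Choose $x$ with $f''(x)<0$, and take $w_2=\frac12$ and $z=w_1x$. Then

$$h''(z)=f''(x)/w_1+2f''(2-2z),$$

which is negative for small $w_1$. So the condition $h''(z)<0$ holds on a nonempty open set of weights. It remains to show that the last property fails only on a null set of weights.

Suppose it fails for maximizers $u\ne\bar u$. Put $t=(u/w_1,(1-u)/w_2)$, and define $\bar t$ in the same way. The first-order conditions

$$d=f'(t_1)-f'(t_2)=f'(\bar t_1)-f'(\bar t_2)$$

show that both $(t_1,\bar t_1)$ and $(t_2,\bar t_2)$ lie in $E=\{(a,b):a\ne b,\ f'(a)=f'(b)\}$. The two objective values are equal, and dividing this equality by $\bar u-u$ gives

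$$K(t_1,\bar t_1)=K(t_2,\bar t_2),\qquad\text{where } K(a,b)=\frac{f(b)-f(a)}{b-a}-f'(a).\tag{7}$$

The set $E$ is a union of countably many points, which involve a zero of $f''$, and countably many analytic arcs $s\mapsto(a(s),b(s))$. Here $a$ and $b$ are inverse branches of $f'$ on distinct components of $\{f''\ne0\}$.

On an arc, put $\theta=b-a$. Differentiating $\theta K=f(b)-f(a)-s\theta$ gives $(\theta K)'=-\theta$. If $K$ were constant, then $K\ne0$ and $\theta=Ce^{-s/K}$ with $C\ne0$. After exchanging $a$ and $b$ if needed, this contradicts Lemma 5(a). So $K$ is a nonconstant analytic function on every arc, and its level sets there are countable.

By Fubini's theorem, the solutions of (7) form a null set in the two parameters of any product of two arcs. The other pieces of $E\times E$ have dimension at most one. Finally, $w$ solves the linear system $w\cdot t=w\cdot\bar t=1$, which is nonsingular because $t\ne\bar t$. So $w$ is locally a smooth function of these parameters. The failing weights therefore lie in a countable union of null subsets of $\mathbb R^2$. ∎
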